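# When Do the Conditional Mean and Variance Functions Identify a Diffusion?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel methods applied to a sampled scalar diffusion estimate its conditional mean and variance functions at the sampling interval Δ. This paper asks whether these two functions determine the drift and volatility when Δ is fixed. On the real line we consider smooth diffusions that are Ornstein–Uhlenbeck outside a bounded set. Competing models have continuous, bounded, nondegenerate volatility and a drift that is Lipschitz up to a bounded continuous term. For Δ below a model-dependent threshold, identification holds if and only if the tails are not explosive. For the Ornstein–Uhlenbeck process itself this dichotomy holds at every Δ, and in the explosive case the constant conditional variance is compatible with arbitrarily heteroskedastic diffusions. For smooth stationary diffusions of Jacobi type on a bounded interval, identification holds at short sampling intervals but fails in general. We construct such a diffusion with asymmetric volatility whose conditional mean and variance coincide with those of its mirror image.

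*Keywords:* Aliasing; Conditional variance function; Diffusion; Explosive autoregression; Identification; Nonparametric regression; Volatility.

*JEL Classification:* C14, C22

## 1 Introduction

Continuous-time models are fitted to data recorded at discrete times. Suppose that

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$

is observed at the times $i\Delta$. The observations obey the heteroskedastic regression

$$X_{(i+1)\Delta}=m(X_{i\Delta})+\sqrt{v(X_{i\Delta})}\,\varepsilon_{i+1}, \tag{2}$$

where $m(x)=E_xX_\Delta$, $v(x)=\mathrm{Var}_xX_\Delta$, and the innovations have conditional mean zero and variance one. Estimation of $m$ and $v$ is well understood. Fan and Yao (1998) estimate $v$ as accurately as if $m$ were known, and Phillips and Xu (2007) retain this property with a tilted estimator that is never negative.

The functions needed in derivative pricing are $b$ and $\sigma$. The usual link is that $(m(x)-x)/\Delta\to b(x)$ and $v(x)/\Delta\to\sigma^2(x)$ as $\Delta\to0$ (Stanton, 1997, Bandi and Phillips, 2003). At fixed $\Delta$ these approximations are biased, and several remedies match the exact conditional moments instead. Examples are quadratic estimating functions (Bibby, Jacobsen and Sørensen, 2010) and indirect inference with a Gaussian auxiliary autoregression (Gouriéroux, Monfort and Renault, 1993). Such methods assume that the moments identify the parameter. Without a parametric model, the assumption is that $(b,\sigma)\mapsto(m,v)$ is one-to-one.

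Failure of identification through discrete sampling is known as aliasing. In linear systems it comes from complex eigenvalues (Phillips, 1973, Hansen and Sargent, 1983). Stationary scalar diffusions are reversible, so their entire transition law is free of aliasing (Hansen and Scheinkman, 1995). That argument does not apply to two conditional moments, and to our knowledge the question has not been settled for them.

This paper gives three answers.

1. Smooth models that are not explosive are identified for all $\Delta$ up to a positive threshold, which does not depend on the competing model. We prove this for Jacobi-type diffusions on a bounded interval, and for diffusions on the line that are Ornstein–Uhlenbeck outside a bounded set.
2. If the Ornstein–Uhlenbeck tails are explosive, identification fails however short the sampling interval is. The same $m$ and $v$ are shared by a family of diffusions indexed by a function.
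3. The threshold in the first result cannot be removed. Two stationary diffusions with bounded state space and different volatility functions can have identical $m$ and $v$.

The remainder of the paper is arranged as follows. Section 2.1 defines the models and Section 2.2 states the results. Section 3 relates them to other approaches, Section 4 works out an example, and Section 5 summarizes. Proofs are in the appendix.

## 2 Main Results

### 2.1 The models

Write $a=\sigma^2$, $L=\frac12a\,\partial^2+b\,\partial$ and $P_tf(x)=E_xf(X_t)$. Let

$$\Gamma(x)\propto\exp\int_0^x\frac{2b}{a},\qquad \mu=\frac{2\Gamma}{a},$$

so that $Lu=(\Gamma u')'/\mu$. The speed density $\mu$ is normalized as a probability density on a bounded state space, and by $\Gamma(0)=1$ on the line. We use $\mu$ also for the corresponding measure, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Put $U=(m,\,m^2+v)$. A tilde marks quantities belonging to a competing diffusion.

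**Assumption.** The true and the competing diffusion both belong to one of the following classes.

(i) *The class $\mathcal D_I$.* The state space is $I=(-1,1)$ and $a(x)=(1-x^2)A(x)$. Here $A,b\in C^2[-1,1]$, $A>0$ on $[-1,1]$, and $\nu_\pm:=\mp b(\pm1)/A(\pm1)>1$.

(ii) *The class $\mathcal D_{\mathbb R}$.* The state space is $\mathbb R$. The function $a$ is continuous, bounded and bounded away from zero. The drift is the sum of a Lipschitz function and a bounded continuous function.

The inequality in (i) is the strict Feller condition. It makes the endpoints inaccessible, and the diffusion is ergodic with stationary density $\mu$.

A diffusion in $\mathcal D_I$ is *regular* if $A,b\in C^4[-1,1]$. A diffusion in $\mathcal D_{\mathbb R}$ is *regular* if its coefficients are infinitely differentiable and, for some constants $\kappa$ and $a_\infty$,

$$b(x)=\kappa x,\qquad a(x)=a_\infty\qquad\text{outside a bounded set}. \tag{3}$$

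It is *linear* if (3) holds for all $x$. Put $\rho=e^{\kappa\Delta}$. Competing diffusions need not be regular. Two distinct diffusions are *aliases* if they have the same $m$ and $v$.

When $\kappa>0$, call an odd function $B$ *admissible* if it is smooth and positive on $(0,\infty)$ and

$$B(\rho x)=\rho B(x),\qquad \int_1^\rho\frac{dx}{B(x)}=\Delta. \tag{4}$$

The flow of $\dot x=B(x)$ then multiplies $x$ by $\rho$ in time $\Delta$. The admissible functions are exactly $B(x)=\kappa x/(1+p(\log|x|))$, where $p>-1$ is smooth, has period $\log\rho$ and has mean zero. Let

$$[B]=\sup_{x\ne0}\big(|B'(x)-\kappa|+|xB''(x)|\big).$$

### 2.2 Identification theory

**Theorem 1.** *For each regular diffusion there is a $\Delta_0>0$ such that the following hold whenever $0<\Delta\le\Delta_0$.*

*(i) If the diffusion is in $\mathcal D_I$, it has no alias in $\mathcal D_I$. More precisely, there is a constant $C$ such that every diffusion in $\mathcal D_I$ satisfies*

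$$\|\tilde b-b\|_{\tilde\mu}+\|\tilde a-a\|_{\tilde\mu}\le C\Big(\Delta^{-1}\|\tilde U-U\|_{\tilde\mu}+\|\tilde L(\tilde U-U)\|_{\tilde\mu}\Big). \tag{5}$$

*(ii) If the diffusion is in $\mathcal D_{\mathbb R}$ and $\kappa\le0$, it has no alias in $\mathcal D_{\mathbb R}$.*

*For a linear diffusion with $\kappa\le0$, conclusion (ii) holds for every $\Delta>0$.*

**Theorem 2.** *Consider a regular diffusion in $\mathcal D_{\mathbb R}$ with $\kappa>0$.*

*(i) Let $0<\Delta\le\Delta_0$. There is an $\epsilon_0>0$ such that, for every admissible $B$ with $[B]\le\epsilon_0$, some diffusion in $\mathcal D_{\mathbb R}$ has the same $m$ and $v$ and satisfies*

$$\tilde b(x)-B(x)\to0,\qquad \tilde a(x)-\frac{a_\infty}{\kappa}B'(x)\to0\qquad(|x|\to\infty). \tag{6}$$

*(ii) If the diffusion is linear, the same conclusion holds for every $\Delta>0$ and every admissible $B$ with $\inf B'>0$. The coefficients $\tilde b$ and $\tilde a$ can then be taken infinitely differentiable.*

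By (6), different functions $B$ give different drifts and different volatilities.

**Theorem 3.** *For every $\Delta>0$ and every integer $d\ge4$ there is a diffusion $X$ in $\mathcal D_I$, with $A,b\in C^d[-1,1]$, such that $m$ is odd and $v$ is even, while $\sigma$ is not even. Hence $X$ and $-X$ are regular, ergodic aliases with different volatility functions.*

**Remarks.** For regular diffusions on the line and $\Delta\le\Delta_0$, Theorems 1 and 2 show that identification holds exactly when $\rho\le1$. In particular, fix any $\Delta>0$, $\rho>0$ and $v_0>0$. The moments $m(x)=\rho x$ and $v(x)=v_0$ of a homoskedastic first-order autoregression belong to exactly one member of $\mathcal D_{\mathbb R}$ if $\rho\le1$, and to infinitely many if $\rho>1$.

The mechanism is easiest to see in the linear model. Equality of the conditional means amounts to

$$\int_0^\Delta e^{-\kappa t}\tilde P_t(\tilde b-b)\,dt=0 .$$

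Thus $\tilde b-b$ must be built from eigenfunctions of $\tilde L$ with the nonreal eigenvalues $\kappa+2\pi il/\Delta$, $l\neq0$. Reversibility excludes such eigenfunctions unless they grow quickly relative to the speed measure. In an explosive model the speed density itself grows like $e^{cx^2}$, and eigenfunctions of linear growth escape the exclusion. The main work in Theorem 2 is to match both moments exactly, given that $\tilde P_t$ depends on the perturbation.

Theorem 3 has a different source. Its diffusion mixes quickly relative to $\Delta$, so that $m$ and $v$ essentially record the span of the first three eigenfunctions and finitely many constants. We choose this span to be symmetric although the diffusion is not.

Theorem 1 allows the discretization bias of regression estimators to be removed at a fixed sampling interval.

**Corollary.** *Let the true diffusion be a regular member of $\mathcal D_I$ and let $\Delta\le\Delta_0$. Let $\Theta\subset\mathcal D_I$ contain it and be compact in the $C^2$ norm of $(A,b)$. Suppose that $\hat m(x)$ and $\hat v(x)$ are consistent for almost every $x$, and let $\hat\theta$ minimize*

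$$\int_I\min\{1,\,|\hat m-m_\theta|+|\hat v-v_\theta|\}\,dx$$

*over $\Theta$. Then $\hat\theta$ is consistent for $(A,b)$ in $C^2$.*

The resulting volatility estimate is positive on $I$ by construction. For an aliased pair, in contrast, no procedure can be consistent under both models if its limit depends only on $m$ and $v$.

## 3 Other Approaches

Stanton (1997) reduces discretization bias by combining several lags, at a cost in variance documented by Fan and Zhang (2003). Aït-Sahalia (1996) identifies $\sigma$ at fixed $\Delta$ from the stationary density and a linear drift. Hansen, Scheinkman and Touzi (1998) identify both coefficients from the stationary density and an eigenpair of the transition operator. Gobet, Hoffmann and Reiß (2004) and Chorowski (2018) obtain optimal rates by that route. These methods use more information than $m$ and $v$ at one lag, so our negative results do not contradict them. Constructing a diffusion from prescribed eigenfunctions, as we do for Theorem 3, is an idea from this spectral literature.

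In analytic terms, we recover two coefficients of a parabolic equation from two solutions at a final time. Isakov (1991) proves uniqueness for problems of this kind under monotonicity conditions. Kaltenbacher and Rundell (2020) recover two coefficients of a reaction-diffusion equation from two final-time measurements. The reduction by Duhamel's formula and the role of the eigenvalues $2\pi il/\Delta$ are classical (Prilepko, Orlovsky and Vasin, 2000). Bouchouev and Isakov (1997) and Ekström, Hobson, Janson and Tysk (2013) study the related problem of matching a whole marginal law from one starting point.

Two further ingredients of Theorem 2 are known. A map can be embedded in many flows that differ by a periodic function (Szekeres, 1958). A rapidly escaping diffusion has a nontrivial tail σ-field (Rösler, 1979). The new point is that this freedom survives the addition of noise with both conditional moments exactly unchanged.

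## 4 An Illustration

Take a linear model with $\kappa>0$. Let $\omega=2\pi/(\kappa\Delta)$, choose $0<\gamma<1$, and put $\gamma_1=\gamma/\sqrt{1+\omega^2}$. The function

$$B(x)=\frac{\kappa x}{\sqrt{1-\gamma_1^2}}\Big(1+\gamma_1\cos(\omega\log|x|-\arctan\omega)\Big)$$

satisfies (4), and its derivative is proportional to $1+\gamma\cos(\omega\log|x|)$. Theorem 2(ii) gives a smooth diffusion with

$$\tilde\sigma^2(x)=\frac{a_\infty}{\sqrt{1-\gamma_1^2}}\big(1+\gamma\cos(\omega\log|x|)\big)+o(1)\qquad(|x|\to\infty).$$

Its conditional mean is exactly $\rho x$ and its conditional variance is exactly constant. Nevertheless, the ratio of the peaks of $\tilde\sigma^2$ to its troughs tends to $(1+\gamma)/(1-\gamma)$, which can be arbitrarily large. This ratio does not depend on $\Delta$. Since $|X_t|\to\infty$, the oscillation occurs in the region where the sample eventually lies.

## 5 Summary

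For the regular diffusions studied here, the conditional mean and variance determine the model at short sampling intervals unless it is explosive. Regular explosive models have infinitely many aliases at all short intervals, and linear explosive models have them at every interval. At long intervals even bounded ergodic models can be aliased. We do not determine the largest valid $\Delta_0$ for a nonlinear model. Nor do we know whether some fixed number of conditional moments always suffices.

## 6 Appendix

We use the following standard facts about scalar diffusions (Itô and McKean, 1974, Stroock and Varadhan, 1979).

**(F1)** $P_t$ is a self-adjoint contraction semigroup on $L^2(\mu)$, the measure $\mu$ is invariant, and $\|(-L)^{1/2}u\|_\mu^2=\int\Gamma|u'|^2$. On $I$, the domain of $L$ contains $C^2[-1,1]$, and $\Gamma u'$ vanishes at both endpoints for every $u$ in the domain.

**(F2)** If $\phi,\psi$ are continuous with polynomial growth and $P_t\phi-\phi=\int_0^tP_s\psi\,ds$, then $\phi\in C^2$ and $L\phi=\psi$. If $f$ is such a function, or lies in $L^2(\mu)$, then $\phi=\int_0^\Delta e^{-\lambda t}P_tf\,dt$ solves $(L-\lambda)\phi=e^{-\lambda\Delta}P_\Delta f-f$.

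**(F3)** If coefficients converge locally uniformly, within one class and with common bounds, then the laws converge weakly.

Two elementary bounds hold in $\mathcal D_{\mathbb R}$. Let $\Phi_t$ be the flow of the Lipschitz part of the drift. By Gronwall's inequality,

$$\sup_{t\le\Delta}|X_t-\Phi_t(x)|\quad\text{has Gaussian tails, uniformly in }x. \tag{7}$$

Interpolation on an interval of length $c/(1+|x|)$ gives

$$|\phi'(x)|+|\phi''(x)|\le C(1+x^2)\sup_{|y-x|\le1}\big(|\phi(y)|+|L\phi(y)|\big). \tag{8}$$

On $I$, write $\|\cdot\|_j$ for the norm of $W^{j,\infty}$.

**Lemma 1.** *Consider a diffusion in $\mathcal D_I$ with $A\in W^{d,\infty}$ and $b\in W^{d+1,\infty}$, $d\ge1$. For $u$ in the domain of the relevant power of $L$,*

$$\|u\|_j\le C\sum_{i\le j}\|L^iu\|_0\quad(j\le d+2),\qquad \|u\|_0\le C\sum_{i\le i_0}\|L^iu\|_\mu .$$

*The constants $C$ and $i_0$ depend only on $d$ and on bounds for $\|A\|_d$, $\|1/A\|_0$ and $\|b\|_{d+1}$.*

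**Proof.** By symmetry it suffices to consider $x\le1/2$. There $\Gamma=(1+x)^\nu G$, with $\nu=\nu_-$ and $\log G$ bounded in $W^{d,\infty}$. We have

$$u'=\frac1\Gamma\int_{-1}^x\mu\,Lu,\qquad u''=\frac2{a\Gamma}\int_{-1}^x\Gamma\big((Lu)'-b'u'\big). \tag{9}$$

The first identity follows from (F1), and gives $\|u'\|_0\le C\|Lu\|_0$. The second follows by differentiating $\Gamma\,(Lu-bu')=\frac12a\Gamma u''$, which vanishes at $-1$ when $Lu$ is bounded. The operator

$$F\mapsto(1+x)^{-\nu-1}\int_{-1}^x(1+y)^\nu F(y)\,dy=\int_0^1t^\nu F(-1+t(1+x))\,dt$$

is bounded on each $W^{j,\infty}$. Hence $\|u\|_{j+2}\le C(\|Lu\|_{j+1}+\|u\|_{j+1})$ for $j\le d$, and the first claim follows by induction.

The first identity in (9) and the Cauchy–Schwarz inequality give $|u|\le C(1+x)^{-\nu/2}(\|u\|_\mu+\|Lu\|_\mu)$. The same identity shows that a bound of order $(1+x)^{-\gamma}$ on $Lu$, with $0\le\gamma\le\nu/2$, gives a bound of that order on $u'$. It therefore gives one of order $(1+x)^{-(\gamma-1/2)_+}$ on $u$. Finitely many repetitions prove the second claim. ∎

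Now fix a regular diffusion and let $u_j(t,x)=E_xX_t^j$ for $j=1,2$. On the line put $J=\mathrm{diag}(\kappa,2\kappa)$ and $q=1+2|\kappa|/\inf a$. On $I$ put $J=0$ and $\kappa=q=0$. Define

$$G_t=e^{-tJ}\begin{pmatrix}u_1'&u_1''/2\\u_2'&u_2''/2\end{pmatrix}(t,\cdot),\qquad G_0=\begin{pmatrix}1&0\\2x&1\end{pmatrix},\qquad R_t=G_{\Delta-t}G_\Delta^{-1}-\mathrm{Id}.$$

**Lemma 2.** *There are $C_0$ and $\Delta_0$, with $C_0\Delta_0\le1/4$ and $e^{2|\kappa|\Delta_0}\le2$, such that for $0\le t\le\Delta\le\Delta_0$,*

$$|G_\Delta^{-1}-G_0^{-1}|\le C_0e^{-qx^2},\qquad |R_t|\le C_0\,t\,e^{-qx^2}.$$

*On the line, $m(x)-\rho x$ and $v(x)-v_\infty$ vanish faster than any power of $|x|$, where $v_\infty=a_\infty\int_0^\Delta e^{2\kappa t}dt$. For a linear diffusion, $G_t=G_0$ and $R_t=0$ for every $\Delta$.*

**Proof.** On $I$, the functions $L^ix^j$ are bounded for $i\le3$. Lemma 1 gives $\|u_j(t)-u_j(s)\|_2\le C|t-s|$, which suffices.

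On the line, let $L^0$ and $u_j^0$ belong to the linear model with the same $\kappa$ and $a_\infty$. Then $\psi_j=(L-L^0)x^j$ is smooth with compact support, and

$$u_j(t)-u_j^0(t)=\int_0^te^{j\kappa(t-s)}P_s\psi_j\,ds .$$

Choose a bounded interval outside which (3) holds. Both $P_s\psi_j$ and $LP_s\psi_j=P_sL\psi_j$ are bounded by a multiple of the probability of reaching this interval by time $s$. Until it is reached, $e^{-\kappa t}X_t-x$ is a Gaussian martingale. The probability is thus at most $Ce^{-(q+2)x^2}$ for all $s\le\Delta_1$, if $\Delta_1$ is small.

By (8), $|G_t-G_s|\le C|t-s|e^{-(q+1)x^2}$ for $s,t\le\Delta_1$. Since $|G_0^{-1}|\le C(1+|x|)$, all claims follow after decreasing $\Delta_1$. ∎

For a competing diffusion put

$$\delta=(\tilde b-b,\ \tilde a-a)^\top,\qquad g=G_\Delta\delta,\qquad S_t=e^{-tJ}\tilde P_t .$$

Itô's formula applied to $u_j(\Delta-t,\tilde X_t)$ gives

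$$e^{-\Delta J}(\tilde U-U)=\int_0^\Delta S_t\big[(\mathrm{Id}+R_t)g\big]\,dt. \tag{10}$$

On $L^2(\tilde\mu)^2$ the operator $\mathcal M=\int_0^\Delta S_t\,dt$ is injective. The operator $\mathcal M^{-1}S_t$ is the function $e^{t\lambda}/\int_0^\Delta e^{s\lambda}ds$ of $\tilde L-J$. For $\lambda\le0$, the denominator is at least $te^{t\lambda}$ and at least $(t/2)e^{t\lambda/2}$. For $0<\lambda\le2|\kappa|$, the ratio is at most $2/\Delta$. So for $0<t\le\Delta\le\Delta_0$,

$$\|\mathcal M^{-1}S_t\|\le2/t,\qquad \|(-\tilde L)^{1/2}\mathcal M^{-1}S_t\|\le Ct^{-3/2}. \tag{11}$$

Define

$$\mathcal Kg=\int_0^\Delta\mathcal M^{-1}S_tR_tg\,dt$$

whenever $e^{-qx^2}g\in L^2(\tilde\mu)^2$. By Lemma 2 and (11),

$$\|\mathcal Kg\|_{\tilde\mu}\le\tfrac12\|e^{-qx^2}g\|_{\tilde\mu},\qquad \|(-\tilde L)^{1/2}\mathcal Kg\|_{\tilde\mu}\le C\|e^{-qx^2}g\|_{\tilde\mu}. \tag{12}$$

The right side of (10) equals $\int_0^\Delta S_t(g+\mathcal Kg)\,dt$. For a linear diffusion we take $\mathcal K=0$, with no restriction on $\Delta$.

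**Proof of Theorem 1.** (i). Here $g$ is bounded and $\tilde\mu$ is finite. Equation (10) reads $g+\mathcal Kg=\mathcal M^{-1}(\tilde U-U)$. Since $\lambda/(1-e^{-\Delta\lambda})\le\Delta^{-1}+\lambda$ for $\lambda\geq 0$, inequality (5) follows from (12) and the boundedness of $G_\Delta^{-1}$.

(ii). Suppose that $\tilde U=U$. For $\theta>0$ put $w=e^{-\theta|x|}$, and for $\eta>0$ put $w_\eta=(w-\eta)_+$.

*Step 1: $\int w\,d\tilde\mu<\infty$ for every $\theta>0$.* Let $\xi=\tilde X_\Delta-m(x)$. This variable has mean zero, uniformly Gaussian tails by (7), and variance tending to $v_\infty>0$. Therefore $\liminf_{|x|\to\infty}\tilde E_xe^{\pm\theta\xi}>1$. For $x>0$,

$$e^{\theta x}\tilde P_\Delta w(x)\ge e^{\theta(x-m(x))}\tilde E_x\big[e^{-\theta\xi};\ \xi>-m(x)\big].$$

Now $m(x)-\rho x\to0$ and $0<\rho\le1$. Treating $x<0$ in the same way, we find $c>0$ and $x_0$ such that $\tilde P_\Delta w\ge(1+c)w$ for $|x|>x_0$. By Jensen's inequality, $\tilde P_\Delta w_\eta\ge w_\eta+cw1\{w>\eta\}$ there. Invariance of $\tilde\mu$ gives

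$$0=\int(\tilde P_\Delta w_\eta-w_\eta)\,d\tilde\mu\ge-\tilde\mu[-x_0,x_0]+c\int_{|x|>x_0,\ w>\eta}w\,d\tilde\mu .$$

Let $\eta\downarrow0$.

*Step 2: there are no nonreal eigenfunctions.* We use an argument of Shnol's type. Suppose that $\tilde L\phi=\lambda\phi$, that $\mathrm{Im}\,\lambda\ne0$, and that $N=\|w\phi\|_{\tilde\mu}$ is finite for every $\theta$. Put $Y^2=\int\tilde\Gamma w_\eta^2|\phi'|^2$. Integration by parts gives

$$\big|\lambda\|w_\eta\phi\|_{\tilde\mu}^2+Y^2\big|=2\Big|\int\tilde\Gamma w_\eta w_\eta'\bar\phi\phi'\Big|\le C\theta NY .$$

For $\theta\le1$ the real part yields $Y\le CN$. The imaginary part, with $\eta\downarrow0$, then yields $|\mathrm{Im}\,\lambda|N^2\le C\theta N^2$. Taking $\theta$ small shows that $\phi=0$.

*Step 3.* The function $g$ is continuous with polynomial growth, so $\mathcal Kg$ is defined by Step 1. Put $h=g+\mathcal Kg$ and

$$\phi_l=\int_0^\Delta e^{-2\pi ilt/\Delta}S_th\,dt,\qquad l\in\mathbb Z .$$

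By (10), $\phi_0=0$, and so (F2) gives $S_\Delta h=h$. By (F2) again, $(\tilde L-J)\phi_l=(2\pi il/\Delta)\phi_l$. Each $\phi_l$ is the sum of a function of polynomial growth and a function in $L^2(\tilde\mu)^2$. Steps 1 and 2 show that $\phi_l=0$ for all $l$.

The map $t\mapsto S_th$ is continuous into $L^2_{\rm loc}$, and all its Fourier coefficients vanish. Hence $h=0$. Thus $g=-\mathcal Kg\in L^2(\tilde\mu)^2$, and (12) forces $g=0$. ∎

The next lemma constructs the aliased eigenfunctions. Let $B$ be admissible, with flow $\Phi_t$.

**Lemma 3.** *Consider a diffusion in $\mathcal D_{\mathbb R}$ with $\tilde b-B$ bounded. Then $Z=\lim_n\rho^{-n}\tilde X_{n\Delta}$ exists. Every moment of $Z-x$ and of $\rho^{-n}\tilde X_{n\Delta}-x$ is bounded uniformly in $x$ and $n$. For continuous $F$ of polynomial growth, $\Lambda F(x)=\tilde E_xF(Z)$ satisfies*

$$\tilde P_t\Lambda F=\Lambda(F\circ\Phi_t). \tag{13}$$

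*If $F$ is also $C^1$ away from zero, with $|F'|$ bounded by a polynomial, then $\tilde L\Lambda F=\Lambda(BF')$.*

*Now fix common bounds for $\tilde b-B$, $\tilde a$, $1/\tilde a$ and $B'$. The moment bounds are then uniform, and $\Lambda F$ depends continuously on the coefficients. The functions $\Lambda F$ are uniformly Lipschitz on compact sets as $F$ ranges over locally Lipschitz functions with $|F|\le1+z^2$ and $|F'|\le1+|z|$.*

**Proof.** Since $\Phi_\Delta(x)=\rho x$, (7) bounds all moments of $\tilde X_{(n+1)\Delta}-\rho\tilde X_{n\Delta}$. The series

$$Z-x=\sum_{n\ge0}\rho^{-n-1}\big(\tilde X_{(n+1)\Delta}-\rho\tilde X_{n\Delta}\big) \tag{14}$$

therefore converges almost surely and in every $L^p$, uniformly over $x$ and the coefficients. With (F3), this gives continuity in the starting point and in the coefficients.

By (7) and $\Phi_t(\rho x)=\rho\Phi_t(x)$, we have $\rho^{-n}\tilde X_{n\Delta+t}\to\Phi_t(Z)$. The Markov property gives (13), and (F2) gives the formula for $\tilde L\Lambda F$. The Lipschitz bound follows from (8) for $F\in C^1$, and by approximation in general. ∎

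We also use the estimate

$$|F(y+z)-F(y)-F'(y)z|\le C[B]\,z^2/|y|\qquad(y\ne0), \tag{15}$$

valid for $F=B$ and for $F=D:=B-\kappa x$. It follows from the bound on $B''$ when $|z|\le|y|/2$, and from the Lipschitz bound on $D$ otherwise.

Both parts of Theorem 2 use the Schauder–Tychonoff theorem in $C(\mathbb R)^2$ with locally uniform convergence. A continuous map of a closed convex set into a relatively compact subset of itself has a fixed point.

**Proof of Theorem 2.** (i). Let $\epsilon=[B]\le\kappa/2$ and $\varsigma=\min(1,\frac12\inf a)$. Let $\mathcal S$ be the set of continuous $\delta=(\delta_1,\delta_2)$ with

$$|\delta_1-D|\le\frac{\varsigma}{1+|x|},\qquad|\delta_2|\le\varsigma .$$

Each $\delta\in\mathcal S$ defines a diffusion $\tilde b=b+\delta_1$, $\tilde a=a+\delta_2$ in $\mathcal D_{\mathbb R}$, with $|\tilde b-B|\le C/(1+|x|)$. Constants below may depend on $\Delta$, but not on $\delta$ or $B$.

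*Step 1: the homogeneous solution.* Put $h=(\Lambda D,\ \Lambda(2zD))^\top$. For $j=1,2$,

$$\frac{d}{dt}\big(e^{-j\kappa t}\Phi_t^j\big)=e^{-j\kappa t}\,j\,\Phi_t^{j-1}D(\Phi_t),$$

and $e^{-j\kappa t}\Phi_t^j$ has the same value at $t=0$ and $t=\Delta$. Hence (13) gives $\int_0^\Delta S_th\,dt=0$.

We claim that

$$|h_1-D|\le\frac{C\epsilon}{1+|x|},\qquad|h_2-2xh_1|\le C\epsilon. \tag{16}$$

Let $Y_t=\tilde X_t-\Phi_t(x)$ and $|x|\ge1$. We use (7), (15), the bound $|\Phi_t(x)|\ge|x|$, and the inequality $(1+|y+z|)^{-1}\le(1+|z|)/(1+|y|)$. They give

$$\frac d{dt}\tilde E_xY_t=B'(\Phi_t(x))\,\tilde E_xY_t+O(1/|x|).$$

Thus $|\tilde E_x\tilde X_\Delta-\rho x|\le C/(1+|x|)$, a bound that also holds for $|x|\le1$. Insert this in (14) and use the moment bound on $\rho^{-n}\tilde X_{n\Delta}-x$. The result is $|\tilde E_xZ-x|\le C/(1+|x|)$.

The first bound in (16) now follows from (15), or from the Lipschitz bound on $D$ when $|x|\le1$. The second follows from

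$$h_2-2xh_1=2D(x)\,\tilde E_x(Z-x)+2\tilde E_x\big[(Z-x)(D(Z)-D(x))\big]. \tag{17}$$

*Step 2: the correction.* The bounds on the coefficients give

$$ce^{cx^2}\le\tilde\Gamma(x)\le\exp\big(3\kappa x^2/\inf a+C|x|\big).$$

By the choice of $q$, it follows that $\|e^{-qx^2}h\|_{\tilde\mu}\le C\epsilon$. By (12), the equation $e+\mathcal Ke=-\mathcal Kh$ has a unique solution $e\in L^2(\tilde\mu)^2$, and

$$\int\tilde\Gamma\big(|e|^2+|e'|^2\big)\le C\epsilon^2 .$$

Consequently $|e(x)|\le C\epsilon e^{-c'x^2}$, and $e$ is uniformly Hölder continuous of order $1/2$. This $e$ is the only element of $L^2(\tilde\mu)^2$ for which $g=h+e$ makes the right side of (10) vanish.

*Step 3: the fixed point.* Define $\delta^*=G_\Delta^{-1}(h+e)$. By Lemma 2,

$$\delta^*=(h_1,\ h_2-2xh_1)^\top+O\big(\epsilon e^{-c''x^2}\big). \tag{18}$$

By (16), $\delta^*\in\mathcal S$ if $\epsilon$ is small. Lemma 3 and Step 2 show that the image of $\mathcal S$ is relatively compact.

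For continuity, let $\delta_n\to\delta$. Then $h_n\to h$ by Lemma 3. Any subsequential limit $e$ of the $e_n$ lies in $L^2(\tilde\mu)^2$ by Fatou's lemma. By (F3) and (7), $h+e$ makes the right side of (10) vanish. Uniqueness identifies the limit.

The map therefore has a fixed point. At that point $g=G_\Delta\delta=h+e$, so $\tilde U=U$.

*Step 4: the tails.* The first limit in (6) holds throughout $\mathcal S$. At the fixed point, the sampled chain has conditional moments $m$ and $v$. Lemma 2 and (14) then give, as $|x|\to\infty$,

$$x\,\tilde E_x(Z-x)\to0,\qquad \tilde E_x(Z-x)^2\to\frac{v_\infty}{\rho^2-1}=\frac{a_\infty}{2\kappa}.$$

By (15), (17) and (18), $\delta_2=(a_\infty/\kappa)D'+o(1)$. This is the second limit in (6).

(ii). Let $0<\ell_1\le B'\le\ell_2$ and $s_0^2=a_\infty/(2\kappa)$. Let $\mathcal S$ now consist of the continuous pairs $(\tilde b,\tilde a)$ with

$$|\tilde b-B|\le\ell_2s_0,\qquad 2\ell_1s_0^2\le\tilde a\le2\ell_2s_0^2 .$$

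Write $M(x)$ and $s(x)$ for the mean and standard deviation of $Z$. The functions $M-x$ and $s$ are bounded.

The function $s$ is also bounded below on compact sets, uniformly over $\mathcal S$. Indeed, $\tilde E_x(Z\mid\tilde X_\Delta)=M(\tilde X_\Delta)/\rho$. For each $R$, the support theorem (Bass, 1998, Chapter I) gives uniform positive lower bounds for the probabilities of $\tilde X_\Delta>R$ and $\tilde X_\Delta<-R$.

Put $\zeta=(Z-M)/s$ and $Z^*=x+s_0\zeta$, and define

$$b^*(x)=\tilde E_xB(Z^*),\qquad a^*(x)=2s_0\,\tilde E_x\big[\zeta B(Z^*)\big]. \tag{19}$$

Since $\zeta$ has mean zero and variance one, $(b^*,a^*)\in\mathcal S$. By Lemma 3 the map is continuous and has relatively compact image. Take a fixed point.

We show that $M=x$ and $s=s_0$. Lemma 3, applied to $z$ and $z^2$, gives

$$\tilde LM=\tilde E_xB(Z),\qquad \tilde Ls=\tilde E_x[\zeta B(Z)]-\frac{\tilde a}{2s}\big(M'^2+s'^2\big).$$

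Consider the bounded function

$$\mathcal E=(M-x)^2+(s-s_0)^2=\tilde E_x(Z-Z^*)^2 .$$

The preceding identities and (19) yield

$$\tilde L\mathcal E=2\tilde E_x\big[(Z-Z^*)(B(Z)-B(Z^*))\big]+\frac{\tilde as_0}{s}\Big[\Big(M'-\frac s{s_0}\Big)^2+s'^2\Big]\ge2\ell_1\mathcal E .$$

Hence $e^{-2\ell_1t}\mathcal E(\tilde X_t)$ is a bounded submartingale that tends to zero. So $\mathcal E=0$.

We have shown that $\Lambda z=x$ and $\Lambda z^2=x^2+s_0^2$. Equation (13) at $t=\Delta$ now gives $\tilde m=\rho x$ and $\tilde v=(\rho^2-1)s_0^2=v_\infty$. The limits (6) follow from (15) and (19).

Finally, $\tilde b=\Lambda B$ and $\tilde a=2\Lambda(zB)-2x\tilde b$. Each of the functions $\Lambda((B\partial)^iz^j)$ is $C^2$ and is mapped by $\tilde L$ to the next one in $i$. Bootstrapping shows that they, and the coefficients, are infinitely differentiable. ∎

**Proof of Theorem 3.** By rescaling time, it suffices to find an example at some sampling interval $T$. Since $d$ is arbitrary, it also suffices to obtain coefficients in $W^{d,\infty}$ for $d\ge5$. We work in an auxiliary coordinate $y\in I$.

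*Step 1: diffusions with a prescribed eigenspace.* Given $c\in(0,1)$, $r\in(1,2)$ and a function $Q$ with $Q''>0$, set

$$\phi_1=y-c,\qquad\phi_2=Q-c_2y-c_3,\qquad N=(y-c)\phi_2'-r\phi_2 .$$

The operator $(y-c)\partial-r$ is invertible on affine functions. So there is a unique choice of $c_2,c_3$ with $N(\pm1)=0$. Define

$$L_Q=\frac N{Q''}\,\partial^2-(y-c)\,\partial .$$

Then $L_Q\phi_1=-\phi_1$ and $L_Q\phi_2=-r\phi_2$. If $Q\in W^{d+2,\infty}$, the corresponding function $A=2N/((1-y^2)Q'')$ is in $W^{d,\infty}$.

*Step 2: an asymmetric diffusion with even $Q$.* Choose a smooth function $h$ on $(0,1]$ with $h'<0$ on $(0,1)$. Let it equal $y^{-2}-\log y$ near zero and $(1-y)^2$ near one. Put

$$k(y)=y^2\big(h(|y|)+\log|y|\big),\qquad n_c=k+\tfrac12(y-c)(y-k').$$

The function $k$ is smooth and even, equals one near zero, and has $k(\pm1)=0$ and $k'(\pm1)=\pm1$. For $y>0$ we have $n_0=-y^3h'/2$. Thus $n_0/(1-y^2)$ is positive on $[-1,1]$.

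We can choose $h$ so that

$$\int_0^{z_i}k/n_0^2\ \text{ has sign }(-1)^i,\qquad i=0,1,2, \tag{20}$$

where $z_0$ is small, $z_1=1/3$ and $z_2=0.6$. To do so, first fix $h$ on $(0,0.3]$ with $h(0.3)=1$. Keep $h>0.9$ on $[0.3,1/3]$. There $k$ is negative and bounded away from zero, so making $h$ nearly flat on a subinterval gives (20) for $i=1$. Next let $h$ fall to $0.8$ at $0.5$, and keep $h>0.75$ on $[0.5,0.6]$. There $k$ is positive and bounded away from zero, and the same device gives (20) for $i=2$.

Let $V(y)=\int_c^y(z-c)/n_c(z)\,dz$. Since $\partial_c[(z-c)/n_c]=-k/n_c^2$,

$$V(-z)-V(z)=2c\int_0^zk/n_0^2+o(c).$$

Fix $c\in(0,z_0)$ so small that $n_c/(1-y^2)>0$ on $[-1,1]$ and $V(-z_i)-V(z_i)$ has sign $(-1)^i$. The numbers $V_i=\min\{V(z_i),V(-z_i)\}$ satisfy $V_0<V_1<V_2$.

For small $\epsilon>0$, take $r=2-\epsilon$ and the even function $Q_0=(y^2-\epsilon k)/r$. Substitution gives $c_2=c/(r-1)$ and

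$$N_0=\epsilon\big[k+(y-c)(y-k')/r\big]. \tag{21}$$

For small $\epsilon$ we have $Q_0''>0$ and $A>0$, and $\nu_\pm$ are of order $1/\epsilon$. So $L_{Q_0}$ belongs to $\mathcal D_I$. Also $\epsilon\log(\Gamma(y)/\Gamma(c))\to-V(y)$ as $\epsilon\to0$.

Because $\Gamma'=-(y-c)\mu$, the ratios $\Gamma(z_i)/\mu(z_i,1)$ and $\Gamma(-z_i)/\mu(-1,-z_i)$ lie between $z_0-c$ and $2$. Define

$$\alpha_i=\mu(z_i,1)-\mu(-1,-z_i),\qquad\beta_i=\Gamma(z_i)-\Gamma(-z_i).$$

For small $\epsilon$, both numbers have sign $(-1)^i$ and absolute value

$$\Gamma(c)\exp\big(-(V_i+o(1))/\epsilon\big). \tag{22}$$

*Step 3: a family of odd coordinates.* Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. Put $\xi_i=1/|\alpha_i|$ and $e_i(y)=\mathrm{sign}(y)1\{|y|>z_i\}$. For $i=0,1$ let $\chi^{(i)}=\xi_ie_i+\xi_{i+1}e_{i+1}$. Then $\langle\chi^{(i)},1\rangle=0$ and

$$\langle(\chi^{(i)})^2,\phi_1\rangle=\beta_i\xi_i^2+\beta_{i+1}\xi_{i+1}(2\xi_i+\xi_{i+1}).$$

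By (22), the second term dominates for small $\epsilon$. Fix such an $\epsilon$. The last display is then negative for $i=0$ and positive for $i=1$.

For $\tau\in[-1,1]^2$ and a small $\varsigma>0$, consider the nondecreasing odd functions

$$\chi_\tau=\tfrac12(1-\tau_2)\chi^{(0)}+\tfrac12(1+\tau_2)\chi^{(1)}-\varsigma\tau_1e_1 .$$

They satisfy

$$\pm\langle\chi_\tau,1\rangle>0\ \text{ if }\tau_1=\pm1,\qquad\pm\langle\chi_\tau^2,\phi_1\rangle>0\ \text{ if }\tau_2=\pm1. \tag{23}$$

Mollify these functions, add a small positive multiple of $y$, and rescale. The strict inequalities persist. We may therefore assume that the $\chi_\tau$ form a smooth family of odd diffeomorphisms of $[-1,1]$ with $\chi_\tau'>0$ that satisfy (23).

*Step 4: expansions for large $T$.* Let $\mathcal B$ be the set of triples $(Q,\eta,\tau)$ with

$$\|Q-Q_0\|_{d+2}\le\varrho,\qquad\|\eta-y\|_{d+2}\le\varrho,\qquad\eta(\pm1)=\pm1,\qquad\tau\in[-1,1]^2 .$$

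It is convex, and compact in $C^{d+1}\times C^{d+1}\times\mathbb R^2$. Put $x=\chi_\tau\circ\eta$. From now on, inner products and semigroups refer to $L_Q$.

Choose $\varrho$ so small that three properties hold throughout $\mathcal B$.

- $L_Q\in\mathcal D_I$, with uniform bounds, and $\eta'>0$.
- The inequalities (23) hold with $x$ in place of $\chi_\tau$.
- The function $(2\eta'^2N/Q'')\circ\eta^{-1}$ is not even. This is possible because $N_0$ in (21) is not even.

Let $F$ be the distribution function of $\mu$. By Hoeffding's covariance formula and (F1), the reciprocals of the nonzero eigenvalues of $-L_Q$ are the eigenvalues on $L^2(dy)$ of the kernel

$$\frac{F(y\wedge z)\,(1-F(y\vee z))}{\sqrt{\Gamma(y)\Gamma(z)}} .$$

This kernel is uniformly bounded and depends continuously on $Q$. So the spectrum is discrete and each eigenvalue is continuous in $Q$.

By Sturm's oscillation theorem, the eigenvalues are simple and the $j$th eigenfunction has $j$ sign changes. The function $\phi_2$ is strictly convex and orthogonal to $1$ and $\phi_1$, so it has exactly two. The eigenvalues therefore begin $0<1<r<\lambda_3$, and $\lambda_3-r$ is bounded below on $\mathcal B$.

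Since $x$ is increasing, $\langle x,\phi_1\rangle>0$. Define

$$\gamma=\frac{\langle x^2,\phi_1\rangle}{\langle x,\phi_1\rangle},\qquad\psi=x^2-\gamma x,\qquad p_1=\frac{\langle x,\phi_1\rangle}{\|\phi_1\|_\mu^2},\qquad p_2=\frac{\langle\psi,\phi_2\rangle}{\|\phi_2\|_\mu^2}.$$

The function $\psi-\langle\psi,1\rangle$ has at most two zeros and is orthogonal to $1$ and $\phi_1$. It cannot be orthogonal to the whole Chebyshev system $1,\phi_1,\phi_2$. Hence $p_2\ne0$. By compactness, $p_1$ and $|p_2|$ are bounded below on $\mathcal B$.

Lemma 1 and the spectral theorem now give

$$P_Tx=\langle x,1\rangle+p_1e^{-T}(\phi_1+r_1),\qquad P_T\psi=\langle\psi,1\rangle+p_2e^{-rT}(\phi_2+r_2), \tag{24}$$

where $\|r_1\|_{d+2}+\|r_2\|_{d+2}\to0$ as $T\to\infty$, uniformly on $\mathcal B$.

*Step 5: exact symmetry.* For large $T$, write $P_Tx=w_0+w_1\eta^*$ with constants $w_0,w_1$ chosen so that $\eta^*(\pm1)=\pm1$. Put

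$$Q^*=Q_0\circ\eta^*-c_2(\eta^*-y)-r_2,\qquad E=\Big(w_0,\ \gamma-\frac{c_2p_2e^{-rT}}{w_1}\Big).$$

Let $\tau^*$ be the projection of $\tau-E$ onto $[-1,1]^2$.

By (24), $w_1=p_1e^{-T}(1+o(1))$. Moreover $\eta^*\to y$ and $Q^*\to Q_0$ in $W^{d+2,\infty}$, and $E-(\langle x,1\rangle,\gamma)\to0$. All these limits are uniform on $\mathcal B$. Fix $T$ so large that $(Q^*,\eta^*,\tau^*)\in\mathcal B$ and, by (23), $\pm E_i>0$ whenever $\tau_i=\pm1$.

The map $(Q,\eta,\tau)\mapsto(Q^*,\eta^*,\tau^*)$ is continuous. Indeed, (F3) gives pointwise convergence, and the $W^{d+2,\infty}$ bounds upgrade it to convergence in $C^{d+1}$. Schauder's theorem provides a fixed point. The sign condition places $\tau$ in the interior of the square, and so $E=0$.

At this fixed point $\phi_2+r_2=Q_0\circ\eta-c_2\eta-c_3$. Equations (24) and $E=0$ therefore give

$$P_Tx=w_1\eta,\qquad P_Tx^2=\text{constant}+p_2e^{-rT}Q_0(\eta).$$

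Let $Y$ have generator $L_Q$, and set $X=\chi_\tau(\eta(Y))$. This change of coordinate preserves $\nu_\pm$ and gives $A,b\in W^{d,\infty}$, so $X\in\mathcal D_I$.

The variable $\eta=\chi_\tau^{-1}(x)$ is an odd function of $x$, and $Q_0$ is even. Hence $m$ is odd and $v$ is even. The third property in Step 4 says that the volatility of $\eta(Y)$ is not even. Since $\chi_\tau$ is odd, neither is the volatility of $X$. The process $-X$ has conditional moments $-m(-x)=m(x)$ and $v(-x)=v(x)$, and volatility $\sigma(-x)$. ∎

**Proof of the Corollary.** By (F3), the criterion evaluated at the true $m,v$ is continuous on $\Theta$. By Theorem 1, it vanishes only at the true model. By the triangle inequality and dominated convergence, the sample criterion converges to it uniformly in probability. Compactness of $\Theta$ gives consistency. ∎
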